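\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{A Tight Adversary Bound for Learning from Quantum Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the quantum sample complexity of every finite concept class under every fixed input distribution. For exact learning it equals, up to absolute constant factors, the $\gamma_2$ norm of the matrix of reciprocal distances $1/\Pr[f(x)\ne g(x)]$ between distinct concepts. For learning to error $\eps$ it lies between constant multiples of an adversary bound at radii $\eps$ and $\eps/2$. Thus the negative-weight adversary method, which is tight for quantum queries, is also tight for learning from quantum examples. The learners use joint measurements and need not be efficient. Up to an additive term and a small loss in accuracy, the characterization extends to tomography of any finite family of pure states. It does not extend to deciding a property of the concept, where we show that the largest gap is quadratic. As an application, for exact learning of any family of sets of common measure $\alpha$, one positive quantum example is worth $\Theta(1/\alpha)$ labeled ones. In particular, $k$-Fourier-sparse sets of known density $\alpha$ can be learned exactly from $O(\alpha k\log^2k)$ copies of their subset states.
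\end{abstract}

\section{Introduction}
How much quantum examples help depends on the input distribution. If the learner must succeed under all distributions, they save only a constant factor at small error, and the VC dimension determines the sample complexity~\cite{ADW}. Under a fixed distribution the saving can be unbounded. Ye~\cite{Ye} recently proved that a $k$-Fourier-sparse Boolean function on $n$ bits can be learned exactly from $\widetilde O(k)$ uniform quantum examples, as conjectured in~\cite{ACLPW}, while $\Theta(nk)$ classical examples are needed.

Results of this kind have been obtained class by class. This paper identifies a quantity that governs the quantum sample complexity of all finite classes under all fixed distributions.

\paragraph*{Exact and Approximate Learning.}
Let $\mathcal X$ and $\mathcal Y$ be finite sets, and let $\pi$ be a known distribution on $\mathcal X$. For $f,g:\mathcal X\to\mathcal Y$, put $d(f,g)\coloneqq\Pr_{x\sim\pi}[f(x)\ne g(x)]$. A \emph{concept class} $\cC$ is a set of at least two such functions, at positive distance from one another. The quantum example~\cite{BJ} for $f$ is
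\[
 \ket{\psi_f}\coloneqq\sum_{x}\sqrt{\pi(x)}\,\ket{x}\ket{f(x)},
 \qquad\text{so that}\qquad
 \langle\psi_f|\psi_g\rangle=1-d(f,g).
\]
We write $Q$ for the least number of copies from which some measurement identifies every $f\in\cC$ with probability at least $2/3$. For approximate learning, fix a hypothesis class $\cH\supseteq\cC$. Then $Q_\eps$ is the least number of copies that suffice to output, with the same probability, some $h\in\cH$ with $d(h,f)\le\eps$. Proper learning is the case $\cH=\cC$.

\paragraph*{The Gap in Known Bounds.}
If $d_{\min}$ is the minimum distance in $\cC$, then $Q$ lies between $\Omega(1/d_{\min})$ and $O(\log|\cC|/d_{\min})$. For Fourier-sparse functions the upper bound grows with $n$, although $Q$ does not. Classically, covering numbers bound the complexity of approximate learning from both sides, with a gap of order $1/\eps$~\cite{BI}. The lower half of that statement fails for quantum examples: the $2^n$ parities are far apart, yet a constant number of copies identifies them.

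\paragraph*{Why Query Techniques Do Not Suffice.}
In query complexity, the adversary bound is both a lower bound and an upper bound~\cite{HLS,Reichardt}. The algorithms that attain it use the inverse of the oracle, or at least decide in superposition whether to call it~\cite{BY}. A learner is handed a fixed number of copies and has neither ability. This obstacle is real, since Theorem~\ref{thm:decision} below gives a problem about quantum examples for which the adversary bound is far from tight. A proof of tightness must therefore use a feature specific to learning.

\subsection{Main Results}
Let $D$ be the $\cC\times\cC$ matrix with entries $d(f,g)$. We write $\circ$ for the entrywise product and $\norm\cdot$ for the spectral norm. For $h\in\cH$, let $B_\eps(h)$ be the set of concepts within distance $\eps$ of $h$. For a $\cC\times\cC$ matrix $\Gamma$, let $\norm\Gamma_\eps$ be the largest norm of a principal submatrix indexed by one of these balls. Define
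\begin{equation}
 \Adv_\eps\coloneqq\sup\left\{\frac{\norm\Gamma}{\norm{\Gamma\circ D}}\;:\;
 \Gamma=\Gamma^\dagger\ne0,\ \ \norm\Gamma_\eps\le\frac{\norm\Gamma}{10}\right\},
 \label{eq:adv}
\end{equation}
where an empty supremum is zero. Throughout, $C$ and the constants in asymptotic notation are absolute.

\begin{theorem}[Approximate learning]
\label{thm:pac}
For every concept class, hypothesis class, and distribution as above, and every $\eps>0$,
\begin{equation}
 \tfrac1{100}\Adv_\eps\;\le\;Q_\eps\;\le\;C\,\Adv_{\eps/2}.
 \label{eq:pac}
\end{equation}
Moreover, for every $\kappa\in(0,1]$,
\begin{equation}
 Q_{(1+\kappa)\eps}\le C\kappa^{-2}\left(\Adv_\eps+1/\eps\right).
 \label{eq:pac-fine}
\end{equation}
\end{theorem}

For exact learning there is a closed form. Let $\Adv$ be the maximum of $\norm\Gamma/\norm{\Gamma\circ D}$ over nonzero Hermitian matrices with zero diagonal. Let $1/D$ be the matrix with entries $1/d(f,g)$ off the diagonal and zeros on it. Recall that $\gamma_2(M)=\max_{Z\ne0}\norm{M\circ Z}/\norm Z$.

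\begin{theorem}[Exact learning]
\label{thm:exact}
For every concept class and distribution as above,
\[
 \tfrac1{100}\Adv\le Q\le290\Adv,
 \qquad\text{and hence}\qquad
 Q=\Theta\bigl(\gamma_2(1/D)\bigr).
\]
The same holds for identifying one of finitely many (at least two) distinct unit vectors $\psi_f$ with nonnegative real inner products, where $D_{fg}=1-\langle\psi_f|\psi_g\rangle$.
\end{theorem}

This parallels the formula for membership queries. Let $\Delta_x$ be the $0/1$ matrix that marks the pairs with $f(x)\ne g(x)$, so that $D=\E_x\Delta_x$. Up to constant factors, exact learning takes
\[
 \max_\Gamma\frac{\norm\Gamma}{\max_x\norm{\Gamma\circ\Delta_x}}\ \text{ quantum queries~\cite{LMRSS}}
 \qquad\text{and}\qquad
 \max_\Gamma\frac{\norm\Gamma}{\norm{\E_{x\sim\pi}\,\Gamma\circ\Delta_x}}\ \text{ quantum examples}.
\]

The feature of learning that the proof of Theorem~\ref{thm:pac} uses is that a hypothesis can be checked on fresh copies. A \emph{verifiable task} consists of finitely many distinct unit vectors $\psi_f$ ($f\in\cC$) and finitely many operators $0\preceq E_h\preceq I$ ($h\in\cH$). The loss of answer $h$ on target $f$ is $\ell(h,f)\coloneqq\bra{\psi_f}E_h\ket{\psi_f}$, and every target is required to have an answer of loss zero. We define $B_\eps(h)$ and $Q_\eps$ using this loss, and $\Adv_\eps$ by~\eqref{eq:adv} with $D_{fg}\coloneqq1-\langle\psi_f|\psi_g\rangle$. Tomography to infidelity $\eps$ is the case $E_h=I-\ket h\bra h$. Learning a concept under an unknown member of a finite family of distributions is another case.

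\begin{theorem}[Arbitrary pure states]
\label{thm:general}
For every verifiable task, $\eps>0$, and $\kappa\in(0,1]$,
\[
 Q_\eps\ge\tfrac1{100}\Adv_\eps,
 \qquad
 Q_{(1+\kappa)\eps}\le C\left(\Adv_\eps+\frac{\log(2+\Adv_\eps)}{\kappa^2\eps}\right).
\]
\end{theorem}

These characterizations let us compare two kinds of examples without converting one into the other. For a set $A\subseteq\mathcal X$ with $\pi(A)=\alpha>0$, a \emph{positive example} is the subset state $\ket A\coloneqq\alpha^{-1/2}\sum_{x\in A}\sqrt{\pi(x)}\ket x$. Ye~\cite[Appendix~A]{Ye} turns a uniform positive example of density $1/2$ into a labeled one by a unitary. We obtain the exchange rate at every density.

\begin{corollary}[Positive and labeled examples]
\label{cor:positive}
Let $\cC$ consist of indicator functions of sets of common measure $\alpha$. Let $Q^+$ and $Q^+_\eps$ be the analogues of $Q$ and $Q_\eps$ for positive examples, with error still measured by $d$. Then $Q^+=\Theta(\alpha Q)$. For proper learning, $Q^+_{2\eps}=O(\alpha Q_\eps)$ and $\alpha Q_{2\eps}=O(Q^+_\eps)$.

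In particular, for $k\ge2$, a set $A\subseteq\F_2^n$ of known density $\alpha$ whose $\pm1$ indicator is $k$-Fourier-sparse can be learned exactly from $O(\alpha k\log^2k)$ copies of its uniform subset state.
\end{corollary}

The last bound is polynomial in $n$ whenever $\alpha k$ is, even for exponentially large sparsity. It takes Ye's upper bound as an input; we do not reprove that bound.

Finally, the theorems have no analogue for decision problems. For a property $P:\cC\to\{0,1\}$, let $Q(P)$ be the number of examples needed to find $P(f)$ with probability at least $2/3$. Define $\Adv(P)$ by~\eqref{eq:adv}, with $P^{-1}(0)$ and $P^{-1}(1)$ in place of the balls.

\begin{theorem}[Deciding a property]
\label{thm:decision}
Every property of a Boolean concept class satisfies $\Adv(P)/100\le Q(P)\le\lceil36\Adv(P)^2\rceil$. For each integer $q\ge2$, there are a Boolean class, a distribution, and a property with $\Adv(P)\le63q$ and $Q(P)>q^2/200$.
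\end{theorem}

\subsection{Related Work}
\paragraph*{Quantum Sample Complexity.}
Tight or nearly tight bounds are known for distribution-free learning~\cite{ADW}, quantum coupon collection~\cite{QCC}, and Fourier-sparse functions~\cite{ACLPW,Ye}. For arbitrary families of states, Harrow and Winter~\cite{HW} and Montanaro~\cite{Montanaro} give upper bounds in terms of pairwise fidelities together with the size of the family or the norm of its Gram matrix. For any given $t$, the best success probability with $t$ copies is the value of a semidefinite program involving the $t$-copy states. Our results say that the inner products of single copies give the answer through one ratio of norms, with no optimization over $t$.

\paragraph*{Adversary Bounds.}
The method is due to Ambainis~\cite{Ambainis}, negative weights to H{\o}yer, Lee, and \v Spalek~\cite{HLS}, and tightness for queries to Reichardt and coauthors~\cite{Reichardt,LMRSS}. Our lower bound is their progress argument applied to examples. Conditions on principal submatrices appear in Belovs's bound for relations~\cite{Belovs}, and Belovs and Lee~\cite{BL} use verifiability of a relation to prove tightness for queries. The closest upper bound is that of Belovs and Yolcu~\cite{BY}, which requires neither an inverse nor a unitary oracle. Their algorithms can skip a call in superposition, and our time-averaging step is in that spirit. The main work of this paper is to remove the superposition.

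\paragraph*{Mixing Times.}
Zhou and Leditzky~\cite{ZL} study the sample complexity of state discrimination through mixing times, which they estimate by a generalized Dobrushin coefficient involving the powers of a channel. For reversible Markov chains, Aldous~\cite{Aldous} showed that mixing at a randomized time and mixing at a fixed time are equivalent up to constants; see also~\cite{PS}. Theorem~\ref{thm:exact} can be read as a matrix counterpart of that equivalence. The square function in its proof follows an idea of Stein~\cite{Stein}.

\subsection{Proof Overview}
Keep the target in superposition in a reference register, and let $\rho_t$ be the state of that register once $t$ examples have been issued. Learning is possible when $\rho_t$ is close to a \emph{local} state, meaning a mixture of states that are each supported on a single ball.

\paragraph*{Part I: Averaging over Time.}
For $T$ of the order of $\Adv_\eps$, the average $\bar\rho=\frac1T\sum_{t<T}\rho_t$ has constant fidelity with a local state. Otherwise the time average of a separating observable would be too good an adversary matrix. However, $\bar\rho$ describes a learner who holds $T^{-1/2}\sum_t\ket t\ket{\psi_f}^{\otimes t}$, and that learner may exploit interference between different values of $t$.

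\paragraph*{Part II: Passing to a Fixed Time.}
We split the local state into pieces $\sigma_t$ that follow the $\rho_t$, and advance every piece to a common time. The pieces need not be local. We show that any $L$ pieces of a local state become nearly local after $O(\log L/\eps)$ more examples. The information between the piece index and the reference is at most $\log L$, so some block of examples barely reduces it. The index can then be regenerated from the reference alone, without disturbing the examples that verify the hypothesis. This proves Theorem~\ref{thm:general}.

For concept classes we also show that, on a local state, times that differ by much less than $1/\eps$ can be merged. Only $O(1+\eps T)$ pieces remain, and the logarithm is absorbed. Exact learning has a shorter direct proof, which we give first.

\section{Preliminaries}
Logarithms are base two. A \emph{state} is a positive semidefinite matrix of trace one, an \emph{effect} is a matrix $M$ with $0\preceq M\preceq I$, and $\norm\cdot_1$ is the trace norm. The trace distance between two states is $\frac12\norm{\rho-\sigma}_1=\max_M\tr M(\rho-\sigma)$, where $M$ ranges over effects. The diagonal part of $Z$ is $\diag Z$.

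\subsection{Fidelity}
For positive semidefinite matrices, put $F(\rho,\sigma)\coloneqq\norm{\sqrt\rho\sqrt\sigma}_1$. We use the following facts from~\cite[Chapter~3]{Watrous}. Fidelity does not decrease under channels and is additive over direct sums. In particular, $F(\sum_i\rho_i,\sum_i\sigma_i)\ge\sum_iF(\rho_i,\sigma_i)$. By Uhlmann's theorem, it is the largest overlap between a fixed purification of $\rho$ and a purification of $\sigma$. For states $\rho,\sigma,\sigma'$ and an effect $M$,
\begin{gather}
 1-F(\rho,\sigma)\le\tfrac12\norm{\rho-\sigma}_1\le\sqrt{1-F(\rho,\sigma)^2},\label{eq:fvdg}\\
 F(\rho,\sigma')\ge F(\rho,\sigma)-\sqrt{2-2F(\sigma,\sigma')},\label{eq:triangle}\\
 F(\rho,\sigma)\le\sqrt{\tr M\sigma}+\sqrt{1-\tr M\rho}.\label{eq:test}
\end{gather}
Here \eqref{eq:triangle} is the triangle inequality for purifications, and \eqref{eq:test} follows by measuring $\{M,I-M\}$.

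\begin{lemma}[Matching a decomposition]
\label{lem:split}
Let $\rho_1,\ldots,\rho_L,\sigma\succeq0$. There is a decomposition $\sigma=\sum_j\sigma_j$ with $\sigma_j\succeq0$ and $\sum_jF(\rho_j,\sigma_j)\ge F(\sum_j\rho_j,\sigma)$.
\end{lemma}
\begin{proof}
The matrix $\sum_j\ket j\bra j\otimes\rho_j$ extends $\sum_j\rho_j$. Uhlmann's theorem gives an extension of $\sigma$ whose fidelity with it is $F(\sum_j\rho_j,\sigma)$. Measure the first register of both extensions.
\end{proof}

\begin{proposition}[Recovery, Fawzi--Renner~{\cite[Theorem~5.1]{FR}}]
\label{prop:fr}
For every state $\omega_{JRA}$ there is a channel $\mathcal R$ from $R$ to $JR$ such that
\[
 F\bigl(\omega_{JRA},(\mathcal R\otimes\mathrm{id}_A)(\omega_{RA})\bigr)\ge2^{-I(J:A|R)/2}.
\]
Here $I(J:A|R)=I(J:RA)-I(J:R)$ is the conditional mutual information of $\omega$.
\end{proposition}

\subsection{The Reference Register}
If $M_{fg}=\langle a_f,b_g\rangle$, then $M\circ Z=V_a^\dagger(Z\otimes I)V_b$, where $V_a\ket f=\ket f\otimes a_f$ and $V_b\ket g=\ket g\otimes b_g$. Hence, also for rectangular matrices,
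\begin{equation}
 \norm{M\circ Z}\le\max_f\norm{a_f}\cdot\max_g\norm{b_g}\cdot\norm Z.
 \label{eq:schur}
\end{equation}
Put $G_{fg}\coloneqq\langle\psi_f|\psi_g\rangle=1-D_{fg}$, and let $V$ be the isometry $\ket f\mapsto\ket f\ket{\psi_f}$. Define
\[
 \Phi(Z)\coloneqq V^\dagger(Z\otimes I)V=G\circ Z.
\]
This map is positive and unital, contracts the spectral norm, and fixes diagonal entries. Since $VV^\dagger\preceq I$, it satisfies the Kadison--Schwarz inequality $\Phi(Z)^2\preceq\Phi(Z^2)$ for Hermitian $Z$. Its powers have the same properties. The identity $Z\circ D=Z-\Phi(Z)$ gives
\begin{equation}
 \Bigl(\frac1T\sum_{t=0}^{T-1}\Phi^t(Z)\Bigr)\circ D=\frac{Z-\Phi^T(Z)}T.
 \label{eq:telescope}
\end{equation}
The adjoint $\Phi_*$ is the channel that applies $V$ and discards the example. For a unit vector $v\in\mathbb C^{\cC}$, we write
\[
 \rho_t\coloneqq\Phi_*^t(\ket v\bra v).
\]
This is the reduced state of $\sum_fv_f\ket f\ket{\psi_f}^{\otimes t}$ on its first register, which we call the reference.

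Each problem in this paper is described by sets $B_h\subseteq\cC$ that cover $\cC$, where answer $h$ is correct for the targets in $B_h$. Let $\Pi_h$ be the coordinate projector onto $B_h$. A matrix is \emph{local} if it equals $\sum_h\lambda_h$ with $\lambda_h=\Pi_h\lambda_h\Pi_h\succeq0$. When $B_h=B_\eps(h)$, we say \emph{$\eps$-local}. Since $\Phi$ and $\Phi_*$ act entrywise, $\Phi_*$ preserves locality and $\norm{\Phi(Z)}_\eps\le\norm Z_\eps$.

The next lemma is a standard type of output condition; compare~\cite{BSS}.

\begin{lemma}[Success probability]
\label{lem:success}
Some measurement of $t$ copies answers correctly with probability at least $p>0$ on every target if and only if, for every unit vector $v$, some local state $\sigma$ satisfies $F(\rho_t,\sigma)^2\ge p$.
\end{lemma}
\begin{proof}
Fix $v$ and put $\Psi\coloneqq\sum_fv_f\ket f\ket{\psi_f}^{\otimes t}$. A measurement can be implemented by an isometry $W$ from the copies to an answer register and a workspace. Its success probability under the prior $|v_f|^2$ is $\norm{\Pi W\Psi}^2$, where $\Pi\coloneqq\sum_h\Pi_h\otimes\ket h\bra h\otimes I$.

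The normalization of $\Pi W\Psi$ has a local reference state and overlap $\norm{\Pi W\Psi}$ with $W\Psi$. Conversely, every local state $\sigma$ has a purification in the range of $\Pi$, so Uhlmann's theorem supplies a $W$ with $\norm{\Pi W\Psi}\ge F(\rho_t,\sigma)$. The best average success probability is therefore $\max_\sigma F(\rho_t,\sigma)^2$. The minimax theorem for priors and measurements completes the proof.
\end{proof}

\begin{lemma}[Checking an answer]
\label{lem:check}
Consider a verifiable task, $\eps\in(0,2]$, $\kappa\in(0,1]$, and $\theta\in(0,1/4)$. There are effects $T_h$ on $O(\log(1/\theta)/(\kappa^2\eps))$ copies of $\psi_f$ that accept with probability at least $1-\theta$ if $\ell(h,f)\le\eps$, and at most $\theta$ if $\ell(h,f)>(1+\kappa/3)\eps$.
\end{lemma}
\begin{proof}
Measure $\{E_h,I-E_h\}$ on each copy, and accept if the first outcome has frequency at most $(1+\kappa/6)\eps$. The multiplicative Chernoff bounds give both estimates.
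\end{proof}

\section{The Lower Bound}
One argument gives the lower bounds in all four theorems.

\begin{lemma}[Adversary lower bound]
\label{lem:lower}
Let $\Gamma\ne0$ be Hermitian, with $\norm{\Pi_h\Gamma\Pi_h}\le\norm\Gamma/10$ for every $h$. If $t$ copies suffice to answer correctly with probability at least $2/3$, then $t\norm{\Gamma\circ D}\ge\norm\Gamma/100$.
\end{lemma}
\begin{proof}
After scaling and a possible change of sign, $\norm\Gamma=1=\bra v\Gamma\ket v$ for a unit vector $v$. Each example changes this expectation by
\[
 \tr\Gamma\rho_i-\tr\Gamma\rho_{i+1}=\tr(\Gamma\circ D)\rho_i\le\norm{\Gamma\circ D}.
\]
The effect $M\coloneqq(I+\Gamma)/2$ thus has $1-\tr M\rho_t\le t\norm{\Gamma\circ D}/2$, while $\tr M\sigma\le0.55$ for every local state $\sigma$. Lemma~\ref{lem:success} and~\eqref{eq:test} give
\[
 t\norm{\Gamma\circ D}\ge2\bigl(\sqrt{2/3}-\sqrt{0.55}\bigr)^2>\frac1{100}.\qedhere
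\]
\end{proof}

\section{Exact Learning}
In this section $G$ has entries in $[0,1]$, and the local states are the diagonal ones. Put $\tau\coloneqq\Adv$. The matrix $\ket f\bra g+\ket g\bra f$ shows that
\begin{equation}
 D_{fg}\ge1/\tau\qquad(f\ne g).
 \label{eq:gap}
\end{equation}
In particular, $\tau\ge1$.

\begin{lemma}[Decay of the off-diagonal part]
\label{lem:decay}
If $Z$ is Hermitian with zero diagonal and $\norm Z\le1$, then $\norm{\Phi^{2T}(Z)}^2\le4\tau/T$ for every integer $T\ge1$.
\end{lemma}
\begin{proof}
Put $Z_t\coloneqq\Phi^t(Z)$. We construct a bounded matrix with small diagonal that dominates $Z_t^2$ for all $T\le t\le2T$ at once. Start with
\[
 S\coloneqq2Z_T^2+2T\sum_{r=T}^{2T-1}(Z_{r+1}-Z_r)^2.
\]
For any vector $u$, write $Z_tu$ as $Z_Tu$ plus at most $T$ increments. Cauchy--Schwarz gives $\norm{Z_tu}^2\le\bra uS\ket u$, that is, $Z_t^2\preceq S$. Next, use $0\le G_{fg}\le e^{-D_{fg}}$, the inequality $1+y^2\le e^y$ for $y\ge0$, and~\eqref{eq:gap}. Since the rows of $Z$ have length at most one,
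\[
 S_{ff}\le\sum_{g\ne f}|Z_{fg}|^2\cdot2e^{-2TD_{fg}}\bigl(1+T^2D_{fg}^2\bigr)\le2e^{-T/\tau}.
\]
The norm of $S$ may be large, so we replace it by $X\coloneqq2S(I+S)^{-1}$. Then $0\preceq X\preceq2I$ and $X\preceq2S$, whence $X_{ff}\le4e^{-T/\tau}\le2\tau/T$. The function $y/(1+y)$ is operator monotone and $Z_t^2\preceq I$. Therefore
\[
 Z_t^2\preceq2Z_t^2(I+Z_t^2)^{-1}\preceq X\qquad(T\le t\le2T).
\]

For each $0\le s<T$, the Kadison--Schwarz inequality now yields
\[
 Z_{2T}^2=\Phi^s(Z_{2T-s})^2\preceq\Phi^s(Z_{2T-s}^2)\preceq\Phi^s(X).
\]
Hence $Z_{2T}^2\preceq\bar X\coloneqq\frac1T\sum_{s<T}\Phi^s(X)$. By~\eqref{eq:telescope}, $\norm{\bar X\circ D}\le2/T$. The definition of $\tau$, applied to $\bar X-\diag\bar X$, bounds the norm of that matrix by $2\tau/T$. Since $\diag\bar X=\diag X$, we conclude that $\norm{\bar X}\le4\tau/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
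The lower bound is Lemma~\ref{lem:lower}. For the upper bound, take $T\coloneqq\lceil144\tau\rceil$ and any unit vector $v$. Every effect $M$ satisfies $\norm{M-\diag M}\le1$, so Lemma~\ref{lem:decay} gives
\[
 \tr M(\rho_{2T}-\diag\rho_{2T})=\bra v\Phi^{2T}(M-\diag M)\ket v\le\frac16.
\]
By~\eqref{eq:fvdg}, the squared fidelity of $\rho_{2T}$ with a diagonal state is at least $25/36>2/3$. Lemma~\ref{lem:success} gives $Q\le2T\le290\tau$.

It remains to compare $\tau$ with $\gamma_2(1/D)$. A matrix $\Gamma$ with zero diagonal equals $(1/D)\circ(\Gamma\circ D)$, so $\tau\le\gamma_2(1/D)$. For Hermitian $Z$, the matrix $\Gamma\coloneqq(1/D)\circ Z$ has zero diagonal and satisfies $\Gamma\circ D=Z-\diag Z$. Hence $\norm\Gamma\le2\tau\norm Z$. Splitting a general matrix into Hermitian and skew-Hermitian parts gives $\gamma_2(1/D)\le4\tau$.
\end{proof}

\section{From a Time Average to a Fixed Time}
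We now fix a verifiable task, $\eps\in(0,1)$, and $\kappa\in(0,1]$. We use the parameters
\begin{equation}
 \eps'\coloneqq(1+\kappa/3)\eps,\qquad
 \eta\coloneqq\frac1{6400},\qquad
 T\coloneqq\lceil2\Adv_\eps\rceil+1.
 \label{eq:parameters}
\end{equation}

\subsection{The Time Average}
\begin{lemma}[Overlap with a local state]
\label{lem:average}
For every unit vector $v$, the state $\bar\rho\coloneqq\frac1T\sum_{t=0}^{T-1}\rho_t$ has fidelity at least $1/20$ with some $\eps$-local state.
\end{lemma}
\begin{proof}
Suppose not. By~\eqref{eq:fvdg}, the trace distance from $\bar\rho$ to the compact convex set of $\eps$-local states exceeds $0.95$. The largest expectation of an effect $M$ on this set is $\norm M_\eps$. The minimax theorem therefore gives an effect with $\tr M\bar\rho-\norm M_\eps>0.95$.

Put $\Gamma\coloneqq\frac1T\sum_{t<T}\Phi^t(M)$. Then
\[
 \norm\Gamma\ge\bra v\Gamma\ket v=\tr M\bar\rho>0.95,
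 \qquad
 \norm\Gamma_\eps\le\norm M_\eps<0.05,
\]
so $\Gamma$ is feasible in~\eqref{eq:adv}. By~\eqref{eq:telescope}, $\norm{\Gamma\circ D}\le1/T$. Thus $\Adv_\eps>0.95\,T$, which contradicts~\eqref{eq:parameters}.
\end{proof}

\subsection{Restoring Locality to the Pieces}
\begin{lemma}[Pieces of a local state]
\label{lem:pieces}
For every $L\ge1$ there is an integer $s=O(\log(2L)/(\kappa^2\eps))$ with the following property. Let $\sigma_1,\ldots,\sigma_L\succeq0$ sum to an $\eps$-local state. Then there are $\eps'$-local matrices $\sigma_1',\ldots,\sigma_L'$ of total trace one such that
\[
 \sum_j\norm{\Phi_*^s(\sigma_j)-\sigma_j'}_1\le\eta.
\]
\end{lemma}
\begin{proof}
Put $\theta\coloneqq(\eta/6)^2$. Let $T_h$ be the tests of Lemma~\ref{lem:check}, and let $m$ be the number of copies they use. Set $s\coloneqq m\lceil\theta^{-2}\log(2L)\rceil$.

\emph{Choosing a block of examples.}
Consider the following states on an index register $J$ and the reference $R$:
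\[
 \omega^{(i)}\coloneqq\sum_j\ket j\bra j\otimes\Phi_*^{im}(\sigma_j).
\]
Their mutual informations $I_i\coloneqq I(J:R)$ lie in $[0,\log L]$. Hence $I_i-I_{i+1}\le\theta^2$ for some $0\le i<s/m$. Let $W$ be the isometry $\ket f\mapsto\ket f\ket{\psi_f}^{\otimes m}$ from $R$ to $RA$, and put $\omega\coloneqq W\omega^{(i)}W^\dagger$. The marginal of $\omega$ on $JR$ is $\omega^{(i+1)}$. Isometries preserve mutual information, so
\[
 I(J:A|R)_\omega=I_i-I_{i+1}\le\theta^2.
\]
By Proposition~\ref{prop:fr} and~\eqref{eq:fvdg}, there is a channel $\mathcal R$ from $R$ to $JR$ such that $\xi\coloneqq(\mathcal R\otimes\mathrm{id})(\omega_{RA})$ is within trace distance $\theta$ of $\omega$.

\emph{Keeping track of the answer.}
The state $\Phi_*^{im}(\sum_j\sigma_j)$ is $\eps$-local. Write it as $\sum_h\lambda_h$, with $\lambda_h\succeq0$ supported on $B_\eps(h)$. Then $\xi=\sum_h\xi_h$, where
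\[
 \xi_h\coloneqq(\mathcal R\otimes\mathrm{id})(W\lambda_hW^\dagger)\succeq0.
\]
Since $\mathcal R$ does not act on $A$, the marginal of $\xi_h$ on $A$ is $\sum_f(\lambda_h)_{ff}P_f$, where $P_f$ projects onto $\psi_f^{\otimes m}$. In addition, $\omega$ is supported on the range of $P\coloneqq\sum_f\ket f\bra f\otimes P_f$. These two observations give
\begin{equation}
 \sum_h\tr(I-T_h)\xi_h\le\theta,
 \qquad
 \sum_h\tr(I-P)\xi_h\le\theta.
 \label{eq:two-tests}
\end{equation}

\emph{Locating the reference.}
Let $\Pi_h'$ project onto $B_{\eps'}(h)$. If $f\notin B_{\eps'}(h)$, then $\|\sqrt{T_h}P_f\|^2\le\theta$. The block row $Y\coloneqq(P_f\ \ \sqrt{T_h})$ therefore satisfies
\[
 \norm{P_f+T_h}=\norm{YY^\dagger}=\norm{Y^\dagger Y}\le1+\sqrt\theta\le\frac32.
\]
Thus $(I-P_f)+(I-T_h)\succeq I/2$ for such $f$. Comparing the blocks indexed by $f$ gives, on $RA$,
\[
 I-\Pi_h'\preceq2(I-P)+2(I-T_h).
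\]
By~\eqref{eq:two-tests}, $p\coloneqq\sum_h\tr\Pi_h'\xi_h\ge1-4\theta$.

Project the state $\sum_h\ket h\bra h\otimes\xi_h$ with $\sum_h\ket h\bra h\otimes\Pi_h'$ and renormalize. The result has fidelity at least $\sqrt p$ with the original, so their trace distance is at most $2\sqrt\theta$. Now discard the answer register and $A$, and measure $J$. We obtain $\sum_j\ket j\bra j\otimes\sigma_j''$, where
\[
 \sigma_j''\coloneqq\frac1p\sum_h\Pi_h'\bigl(\tr_A\bra j\xi_h\ket j\bigr)\Pi_h'
\]
is $\eps'$-local. This state is within trace distance $\theta+2\sqrt\theta$ of $\omega^{(i+1)}$. Hence
\[
 \sum_j\norm{\Phi_*^{(i+1)m}(\sigma_j)-\sigma_j''}_1\le2\theta+4\sqrt\theta\le\eta.
\]
Finally, put $\sigma_j'\coloneqq\Phi_*^{s-(i+1)m}(\sigma_j'')$.
\end{proof}

\subsection{Merging Nearby Times}
Call a verifiable task \emph{metric} if $G$ has entries in $[0,1]$, if $\cC\subseteq\cH$, and if
\[
 \ell(g,f)=D_{fg}\le\ell(h,f)+\ell(h,g)\qquad(f,g\in\cC,\ h\in\cH).
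\]
Learning a concept class is a metric task, with $E_h$ the projector onto the pairs $(x,y)$ such that $y\ne h(x)$. For a metric task $\Phi_*=\Phi$, and we set
\begin{equation}
 m\coloneqq\max\{1,\lfloor1/(3\eps)\rfloor\},\qquad b\coloneqq\lfloor\eta m/60\rfloor.
 \label{eq:mb}
\end{equation}
Then $1/(6\eps)\le m\le1/\eps$. Two concepts in a common ball of radius $\eps'$ satisfy $D_{fg}\le\min\{1,3\eps\}\le1/m$.

\begin{lemma}[Slow change on a ball]
\label{lem:slow}
In a metric task, let $\Pi$ project onto a ball of radius $\eps'$. For every matrix $Z$,
\[
 \norm{\bigl(\Phi^{m+1}(Z)-\Phi^m(Z)\bigr)\Pi}\le\frac{60}m\norm Z.
\]
\end{lemma}
\begin{proof}
The matrix on the left has entries $-D_{fg}G_{fg}^mZ_{fg}$ for $g$ in the ball, and zeros elsewhere. We factor the multiplier and apply~\eqref{eq:schur}. We may assume that the ball contains some $f_0$. For every $f\in\cC$, write
\[
 \psi_f=c_f\psi_{f_0}+\phi_f,\qquad c_f\coloneqq G_{f_0f}\in[0,1],\qquad a_f\coloneqq\norm{\phi_f}^2=1-c_f^2.
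\]
Then $G_{fg}=c_fc_g+\langle\phi_f,\phi_g\rangle$. It follows that $G_{fg}=\langle x_f,y_g\rangle$ and $D_{fg}=\langle x_f',y_g'\rangle$, where
\begin{align*}
 x_f&\coloneqq(c_f,\ \phi_f/2),&
 y_g&\coloneqq(c_g,\ 2\phi_g),\\
 x_f'&\coloneqq\bigl(1-c_f,\ c_f/m,\ \phi_f/\sqrt m\bigr),&
 y_g'&\coloneqq\bigl(1,\ m(1-c_g),\ -\sqrt m\,\phi_g\bigr).
\end{align*}
Consequently $D_{fg}G_{fg}^m=\langle x_f'\otimes x_f^{\otimes m},\,y_g'\otimes y_g^{\otimes m}\rangle$.

For $g$ in the ball, $1-c_g\le1/m$ and $a_g\le2/m$. Hence $\norm{y_g'}\le2$ and $\norm{y_g}^m=(1+3a_g)^{m/2}\le e^3$. For arbitrary $f$, the bound $1-c_f\le a_f$ gives $\|x_f'\|\le a_f+1/m$, and $\norm{x_f}^2=1-3a_f/4$. Therefore
\[
 \|x_f'\|\norm{x_f}^m\le\frac1m(1+ma_f)e^{-3ma_f/8}\le\frac1m\cdot\frac83e^{-5/8}.
\]
The lemma follows because $2e^3\cdot\frac83e^{-5/8}<60$.
\end{proof}

\begin{lemma}[Merging]
\label{lem:merge}
In a metric task, let $\sigma_0,\ldots,\sigma_b\succeq0$ have an $\eps'$-local sum $\sigma$. Then
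\[
 \Bigl\|\sum_{r=0}^b\Phi^{m+r}(\sigma_r)-\Phi^m(\sigma)\Bigr\|_1\le\eta\tr\sigma.
\]
\end{lemma}
\begin{proof}
Let $Z$ be Hermitian with $\norm Z\le1$, and put
\[
 Z_r\coloneqq\Phi^{m+r}(Z),\qquad S\coloneqq b\sum_{r=0}^{b-1}(Z_{r+1}-Z_r)^2.
\]
Cauchy--Schwarz gives $(Z_r-Z_0)^2\preceq S$ for $0\le r\le b$. Decompose $\sigma$ over the balls and apply Lemma~\ref{lem:slow} to each $\Phi^r(Z)$. This shows that
\[
 \tr S\sigma\le(60b/m)^2\tr\sigma\le\eta^2\tr\sigma.
\]
Two more applications of Cauchy--Schwarz give
\[
 \Bigl|\sum_r\tr(Z_r-Z_0)\sigma_r\Bigr|
 \le\sum_r\sqrt{\tr\sigma_r\cdot\tr S\sigma_r}
 \le\sqrt{\tr\sigma\cdot\tr S\sigma}
 \le\eta\tr\sigma.
\]
The maximum of the left side over $Z$ is the trace norm in the statement.
\end{proof}

\section{The Learner and Its Sample Complexity}
\begin{proof}[Proof of Theorems~\ref{thm:pac} and~\ref{thm:general}]
We prove Theorem~\ref{thm:pac} for every metric task. The lower bounds follow from Lemma~\ref{lem:lower}. No copies are needed at radius one or more, so we may assume $\eps<1$ and use the parameters~\eqref{eq:parameters}.

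We first find an integer $N$, independent of $v$, such that
\begin{equation}
 \rho_N\text{ has fidelity at least }1/40\text{ with an }\eps'\text{-local state}.
 \label{eq:goal}
\end{equation}
Fix $v$. Lemmas~\ref{lem:average} and~\ref{lem:split} give $\sigma_0,\ldots,\sigma_{T-1}\succeq0$ that sum to an $\eps$-local state and satisfy $\sum_tF(\rho_t/T,\sigma_t)\ge1/20$. For any $N\ge T-1$, apply $\Phi_*^{N-t}$ to the $t$th pair and sum over $t$. This gives
\begin{equation}
 F(\rho_N,\zeta)\ge\frac1{20},\qquad\text{where }\zeta\coloneqq\sum_{t=0}^{T-1}\Phi_*^{N-t}(\sigma_t).
 \label{eq:zeta}
\end{equation}

\paragraph*{General tasks.}
Apply Lemma~\ref{lem:pieces} to the $T$ pieces $\sigma_t$, and take $N\coloneqq T-1+s$. The state $\sum_t\Phi_*^{T-1-t}(\sigma_t')$ is $\eps'$-local and differs from $\zeta$ by at most $\eta$ in trace norm. By~\eqref{eq:fvdg}, \eqref{eq:triangle}, and~\eqref{eq:zeta}, its fidelity with $\rho_N$ is at least $1/20-\sqrt\eta$. Thus \eqref{eq:goal} holds with
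\[
 N=O\!\left(\Adv_\eps+\frac{\log(2+\Adv_\eps)}{\kappa^2\eps}\right).
\]

\paragraph*{Metric tasks.}
Take $m$ and $b$ from~\eqref{eq:mb}, and put $L\coloneqq\lceil T/(b+1)\rceil$. Since $b+1\ge\eta/(360\eps)$, we have $L=O(1+\eps T)$. Write
\[
 T-1-t=j(b+1)+r,\qquad0\le j<L,\quad0\le r\le b,
\]
and rename $\sigma_t$ as $\sigma_{j,r}$. Unused pairs $(j,r)$ receive the zero matrix.

Apply Lemma~\ref{lem:pieces} to the $L$ pieces $\sum_r\sigma_{j,r}$, obtaining $s$ and the matrices $\sigma_j'$. Inequality~\eqref{eq:fvdg}, applied to direct sums over $j$, gives
\[
 \sum_jF\Bigl(\sum_r\Phi^s(\sigma_{j,r}),\sigma_j'\Bigr)\ge1-\frac\eta2.
\]
By Lemma~\ref{lem:split}, there are decompositions $\sigma_j'=\sum_r\sigma_{j,r}'$ into positive semidefinite matrices with
\[
 \sum_{j,r}F\bigl(\Phi^s(\sigma_{j,r}),\sigma_{j,r}'\bigr)\ge1-\frac\eta2.
\]
Take $N\coloneqq T-1+s+m$, so that $N-t=s+j(b+1)+m+r$. Define the states
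\[
 \zeta'\coloneqq\sum_{j,r}\Phi^{j(b+1)+m+r}(\sigma_{j,r}'),
 \qquad
 \zeta''\coloneqq\sum_j\Phi^{j(b+1)+m}(\sigma_j').
\]
Monotonicity of fidelity gives $F(\zeta,\zeta')\ge1-\eta/2$. Lemma~\ref{lem:merge}, applied for each $j$, gives $\norm{\zeta'-\zeta''}_1\le\eta$. The state $\zeta''$ is $\eps'$-local, and two uses of~\eqref{eq:triangle} show that
\[
 F(\rho_N,\zeta'')\ge\frac1{20}-2\sqrt\eta=\frac1{40}.
\]
Because $\log(2L)=O(1+\eps T)$, statement~\eqref{eq:goal} holds with $N=O(\kappa^{-2}(\Adv_\eps+1/\eps))$.

\paragraph*{Amplification.}
By~\eqref{eq:goal} and Lemma~\ref{lem:success}, a measurement of $N$ copies returns an answer of loss at most $\eps'$ with probability at least $1/1600$, on every target. The learner repeats it $R\coloneqq\lceil1600\ln6\rceil$ times. With probability at least $5/6$, one of the answers has loss at most $\eps'$.

The learner then checks each answer on fresh copies, using Lemma~\ref{lem:check} at radius $\eps'$ with $\theta=1/(6R)$. It returns the first accepted answer, or an arbitrary one if none is accepted. With probability at least $5/6$, no check errs. So with probability at least $2/3$ the output has loss at most $(1+\kappa/3)^2\eps\le(1+\kappa)\eps$. The total number of copies is $O(N+1/(\kappa^2\eps))$. This proves Theorem~\ref{thm:general} and~\eqref{eq:pac-fine}.

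\paragraph*{Removing the additive term.}
To finish~\eqref{eq:pac}, we show that $Q_{2\eps}=O(\Adv_\eps)$ for a metric task. If all entries of $D$ are at most $2\eps$, any fixed concept is a valid answer. Otherwise, let $\delta=D_{fg}$ be the smallest entry larger than $2\eps$. No ball of radius $\eps$ contains both $f$ and $g$. The matrix $\ket f\bra g+\ket g\bra f$ therefore shows that $\Adv_\eps\ge1/\delta$.

If $\delta\le4\eps$, use~\eqref{eq:pac-fine} with $\kappa=1$. If $\delta>4\eps$, use it at radius $\delta/4$ with $\kappa=1/2$. Enlarging the radius can only decrease the adversary bound, so $O(\Adv_\eps)$ copies give an answer $h$ of loss at most $3\delta/8$. Output any concept in $B_{3\delta/8}(h)$. Its distance from the target is less than $\delta$, and hence at most $2\eps$.
\end{proof}

\section{Positive Examples}
We use the following result for the last part of Corollary~\ref{cor:positive}.

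\begin{proposition}[Ye~{\cite[Theorem~1.1]{Ye}}]
\label{prop:ye}
For $k\ge2$, the functions $\F_2^n\to\{-1,1\}$ with at most $k$ nonzero Fourier coefficients satisfy $Q=O(k\log^2k)$ under the uniform distribution.
\end{proposition}

The bound in~\cite{Ye} is smaller by a factor of order $\log\log k$, and that saving carries over to the corollary.

\begin{proof}[Proof of Corollary~\ref{cor:positive}]
For sets $A,B$ of measure $\alpha$, we have $\langle A|B\rangle=\pi(A\cap B)/\alpha\ge0$ and
\[
 1-\langle A|B\rangle=\frac{\pi(A\setminus B)}\alpha=\frac{d(A,B)}{2\alpha}.
\]
The matrix $D$ for positive examples is therefore the labeled one divided by $2\alpha$, and the adversary bound is multiplied by $2\alpha$. Theorem~\ref{thm:exact} applies to both families and gives $Q^+=\Theta(\alpha Q)$.

For proper approximate learning, let $E_B$ project onto the points outside $B$. Its loss on $\ket A$ is $d(A,B)/(2\alpha)$, so the task is metric. Its balls of radius $\eps/(2\alpha)$ are the balls of radius $\eps$ for the labeled task. Its adversary bound at that radius is thus $2\alpha\Adv_\eps$. Applying~\eqref{eq:pac} to both tasks gives the two stated inequalities.

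Finally, the $k$-Fourier-sparse sets of density $\alpha$ form a subclass of the class in Proposition~\ref{prop:ye}. If there are at least two such sets, then $Q^+=O(\alpha k\log^2k)$ by the first claim. Otherwise no copies are needed.
\end{proof}

The factor $\alpha k$ cannot be improved in general. Let $k\le2^n$ be a power of two, and let $\alpha k\in[2,k/2]$ be an integer. Learning the sets of density $\alpha$ that depend on the first $\log k$ coordinates is quantum coupon collection with $\alpha k$ out of $k$ coupons. This requires $\Omega(\alpha k\log(\alpha k))$ copies~\cite[Theorem~6]{QCC}.

\section{Deciding a Property}
\label{sec:decision}
For a class with labels in $\{0,1\}$, let $U_x$ be the diagonal matrix with entries $(-1)^{f(x)}$. Then
\begin{equation}
 \Phi=\tfrac12(\mathrm{id}+\Lambda),\qquad\text{where }\Lambda(Z)\coloneqq\E_{x\sim\pi}[U_xZU_x].
 \label{eq:lazy}
\end{equation}

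\begin{proof}[Proof of Theorem~\ref{thm:decision}]
The lower bound is Lemma~\ref{lem:lower}.

\paragraph*{The quadratic upper bound.}
Assume that $P$ is not constant, and put $t\coloneqq\lceil36\Adv(P)^2\rceil$. Expand $\Phi^t-\Phi^{t+1}$ in powers of $\Lambda$. By unimodality of the binomial coefficients, the absolute values of the resulting coefficients sum to $2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2}$.

Given an effect, let $Z$ be obtained by erasing its two diagonal blocks, so that $\norm Z\le1$. The matrix $\Gamma\coloneqq\Phi^t(Z)$ also vanishes on these blocks, and $\norm{\Gamma\circ D}\le t^{-1/2}$. Hence $\norm\Gamma\le1/6$. It follows that $\rho_t$ is within trace distance $1/6$ of its block-diagonal part, which is local. Lemma~\ref{lem:success} gives $Q(P)\le t$.

\paragraph*{The example.}
Put $n\coloneqq q^6$, and let $e_0,\ldots,e_n$ be the standard basis of $\mathcal X\coloneqq\F_2^{n+1}$. The concepts are the parities $f_a(x)=a\cdot x$, and the property is $P(f_a)=a_0$. A draw from $\pi$ is \emph{short} with probability $1-1/q$ and \emph{long} otherwise. A short draw is $e_i$, and a long draw is $e_0+e_{i_1}+\cdots+e_{i_q}$. All indices are independent and uniform in $\{1,\ldots,n\}$. The support of $\pi$ spans $\mathcal X$, so distinct concepts are at positive distance. Note that $U_xU_y=U_{x+y}$.

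\paragraph*{The adversary bound is linear.}
Suppose first that $\Gamma$ vanishes on both diagonal blocks, so that $U_{e_0}\Gamma U_{e_0}=-\Gamma$. Let $y$ be a sum of $2q$ independent short draws, and put $\Gamma'\coloneqq\E[U_y\Gamma U_y]$.

Among $2q$ draws from $\pi$, none is long with probability $(1-1/q)^{2q}\ge1/16$. Their sum is then distributed as $y$. Among $q+1$ draws, exactly one is long with probability $\frac{q+1}q(1-1/q)^q\ge1/4$. Their sum is then distributed as $y+e_0$. Therefore both $\Lambda^{2q}(\Gamma)-\Gamma'/16$ and $\Lambda^{q+1}(\Gamma)+\Gamma'/16$ have norm at most $\frac{15}{16}\norm\Gamma$. By~\eqref{eq:lazy}, $\norm{\Gamma-\Lambda^j(\Gamma)}\le2j\norm{\Gamma\circ D}$, so
\[
 2\norm\Gamma\le\tfrac{15}8\norm\Gamma+2(3q+1)\norm{\Gamma\circ D}.
\]
This gives $\norm\Gamma\le56q\norm{\Gamma\circ D}$.

For a general feasible $\Gamma$, pass to $(\Gamma-U_{e_0}\Gamma U_{e_0})/2$. This keeps at least $9/10$ of $\norm\Gamma$ and does not increase $\norm{\Gamma\circ D}$. Hence $\Adv(P)\le63q$.

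\paragraph*{The sample complexity is quadratic.}
Let $t\le q^2/200$, and let $v$ be the uniform superposition. The vectors $U_yv$, for $y\in\mathcal X$, form an orthonormal basis. By~\eqref{eq:lazy}, measuring $\rho_t$ in this basis has the same outcome distribution as making $t$ draws from $\pi$, keeping each with probability $1/2$, and adding the kept draws.

Let $N_1$ and $N_2$ count the short and long draws that are kept. Put $\nu\coloneqq\E N_1$, and let $w(y)$ be the Hamming weight of $(y_1,\ldots,y_n)$. By Chebyshev's inequality, $|N_1-\nu|<q/2$ except with probability $t/q^2\le1/200$. All sampled indices are distinct except with probability $(tq)^2/(2n)<1/200$. When both events occur, $w(y)=N_1+qN_2$ and $y_0\equiv N_2\pmod2$. The outcome then lies in
\[
 \Omega\coloneqq\left\{y:\ y_0\equiv\left\lfloor\frac{w(y)-\nu}q+\frac12\right\rfloor\pmod2\right\}.
\]
So $\Omega$ has probability at least $0.99$ under $\rho_t$.

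A local state commutes with $U_{e_0}$, so it gives equal probabilities to $y$ and $y+e_0$. Exactly one of these lies in $\Omega$, and thus $\Omega$ has probability $1/2$ under every local state. By~\eqref{eq:test}, the fidelity of $\rho_t$ with any local state is at most $\sqrt{1/2}+0.1<\sqrt{2/3}$. Lemma~\ref{lem:success} shows that $t$ copies do not suffice.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Aldous} D.~Aldous. Some inequalities for reversible Markov chains. \emph{J. London Math. Soc.} (2) 25:564--576, 1982.
\bibitem{Ambainis} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. Syst. Sci.} 64(4):750--767, 2002.
\bibitem{QCC} S.~Arunachalam, A.~Belovs, A.~M. Childs, R.~Kothari, A.~Rosmanis, and R.~de Wolf. Quantum coupon collector. In \emph{TQC}, 2020.
\bibitem{ACLPW} S.~Arunachalam, S.~Chakraborty, T.~Lee, M.~Paraashar, and R.~de Wolf. Two new results about quantum exact learning. \emph{Quantum} 5:587, 2021. arXiv:1810.00481.
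\bibitem{ADW} S.~Arunachalam and R.~de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{J. Mach. Learn. Res.} 19, 2018. arXiv:1607.00932.
\bibitem{BSS} H.~Barnum, M.~Saks, and M.~Szegedy. Quantum query complexity and semi-definite programming. In \emph{CCC}, 2003.
\bibitem{Belovs} A.~Belovs. Variations on quantum adversary. arXiv:1504.06943, 2015.
\bibitem{BL} A.~Belovs and T.~Lee. The quantum query complexity of composition with a relation. arXiv:2004.06439, 2020.
\bibitem{BY} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem{BI} G.~M. Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoret. Comput. Sci.} 86(2):377--389, 1991.
\bibitem{BJ} N.~H. Bshouty and J.~C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.} 28(3):1136--1153, 1999.
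\bibitem{FR} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.} 340:575--611, 2015.
\bibitem{HW} A.~W. Harrow and A.~Winter. How many copies are needed for state discrimination? \emph{IEEE Trans. Inf. Theory} 58(1):1--2, 2012.
\bibitem{HLS} P.~H{\o}yer, T.~Lee, and R.~\v Spalek. Negative weights make adversaries stronger. In \emph{STOC}, 2007.
\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~W. Reichardt, R.~\v Spalek, and M.~Szegedy. Quantum query complexity of state conversion. In \emph{FOCS}, 2011.
\bibitem{Montanaro} A.~Montanaro. Pretty simple bounds on quantum state discrimination. arXiv:1908.08312, 2019.
\bibitem{PS} Y.~Peres and P.~Sousi. Mixing times are hitting times of large sets. \emph{J. Theoret. Probab.} 28:488--519, 2015.
\bibitem{Reichardt} B.~W. Reichardt. Reflections for quantum query algorithms. In \emph{SODA}, 2011.
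\bibitem{Stein} E.~M. Stein. On the maximal ergodic theorem. \emph{Proc. Natl. Acad. Sci. USA} 47:1894--1897, 1961.
\bibitem{Watrous} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\bibitem{Ye} Z.~Ye. Nearly optimal quantum sample complexity of learning Fourier-sparse Boolean functions. arXiv:2610.17648, 2026.
\bibitem{ZL} J.~Zhou and F.~Leditzky. A mixing time method for estimating the sample complexity of quantum state discrimination. arXiv:2609.40182, 2026.
\end{thebibliography}

\appendix
\section{An Explicit Adversary Matrix}
To illustrate how the bound can be evaluated, we recover the known $\Omega(k\log k)$ lower bound for Fourier-sparse functions~\cite{ACLPW,Ye}. It suffices to treat all Boolean functions of $\lfloor\log k\rfloor$ fixed variables.

\begin{proposition}
The class of all Boolean functions on $K\ge2$ points, under the uniform distribution, satisfies $\Adv\ge\frac K4\ln\frac{K+1}2$.
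\end{proposition}
\begin{proof}
Regard the concepts as parities on $\F_2^K$, with $\pi$ uniform on the standard basis vectors. Use the basis $U_yv$ of Section~\ref{sec:decision}. Let $z\coloneqq K-2|y|$, where $|y|$ is the Hamming weight, and put $\varphi(z)\coloneqq\frac12\ln(K+z^2)$. Let $\Gamma$ have eigenvalue $\varphi(z)-\bar\varphi$ on $U_yv$, where $\bar\varphi$ is the mean of $\varphi(z)$ over uniform $y$. The diagonal of $\Gamma$ is zero. Jensen's inequality gives $\bar\varphi\le\frac12\ln(2K)$, so the eigenvalue at $y=0$ is at least $\frac12\ln\frac{K+1}2$.

By~\eqref{eq:lazy}, the eigenvalues of $\Gamma\circ D$ are $\varphi(z)-\E\varphi(z')$, where $z'$ arises by flipping a random coordinate of $y$ with probability $1/2$. We have $\E[z'-z]=-z/K$ and $\E[(z'-z)^2]=2$. Since $|z\varphi'(z)|\le1$ and $|\varphi''|\le1/K$, Taylor's theorem gives $\norm{\Gamma\circ D}\le2/K$.
\end{proof}
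\end{document}
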